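# Efficiency of block-coordinate methods on smooth convex problems: unequal Lipschitz constants, any budget, any confidence level

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study unconstrained minimization of a convex function whose partial gradients on $n$ Euclidean blocks are Lipschitz continuous with known constants $L_1\ge\dots\ge L_n$. We construct a method which computes at most $k$ partial gradients. For every $\ell\ge1$, with probability at least $1-e^{-\ell}$, its error is at most

$$\min\{n,k\}^{o(1)}\cdot\Big[\frac1{k^2}\Big(\sum_{i\le k}\sqrt{(1+\theta i)L_i}\Big)^2+\theta\sum_{i>k}L_i\Big]R^2,\qquad \theta=\min\{1,\ell/k\},$$

up to an absolute constant, where $R$ is the initial distance to a solution. Apart from the first factor, this is never worse than the known bounds for plain and accelerated random coordinate descent, and it can be smaller than both by a power of $k$. The first factor can be dropped when $k$ exceeds a constant multiple of $\ell n\ln(2n)$. For zero-respecting methods and blocks of dimension at least $6k$, we prove a lower bound which matches our estimate up to the first factor.

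**Keywords:** Convex optimization, coordinate descent, confidence level, fast gradient schemes, lower complexity bounds.

## 1 Introduction

**Motivation.** Consider the problem

$$f^*=\min_x f(x),\qquad x=(x^{(1)},\dots,x^{(n)})\in\mathbb R^{n_1}\times\dots\times\mathbb R^{n_n},\tag{1.1}$$

where $f$ is convex and differentiable and has a minimizer $x_*$. Let $U_i$ be the embedding of the $i$th block. One call of the oracle returns one partial gradient $f_i'(x)=U_i^T\nabla f(x)$. All norms are Euclidean, and for all $x$ and $e$

$$\|f_i'(x+U_ie)-f_i'(x)\|\le L_i\|e\|,\qquad L_1\ge\dots\ge L_n>0.\tag{1.2}$$

Put $S_\alpha=\sum_iL_i^\alpha$ and $R=\|x_0-x_*\|$. The main theorem of Nesterov [11, Theorem 1] gives for random coordinate descent

$$Ef(x_k)-f^*\le\frac{2S_1\bar R^2}{k+4},\tag{1.3}$$

where $\bar R\ge R$ is the radius of the initial level set. This is the case $\alpha=1$ of that theorem. The other cases reduce to it by rescaling the blocks, which replaces $L_i$ by $L_i^\alpha$. The same rescaling applies to all our results.

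The accelerated scheme of [11] was improved by Lee and Sidford [7], by Allen-Zhu, Qu, Richtárik and Yuan [2], and by Nesterov and Stich [12]. The method of [12] makes one call per iteration and ensures

$$Ef(x_k)-f^*\le\frac{2S_{1/2}^2R^2}{k^2}.\tag{1.4}$$

To our knowledge, the orders in (1.3) and (1.4) are the best published ones for this class. They leave three questions open.

1. *Budget.* Bound (1.3) can be the better one for small $k$, and (1.4) is better for large $k$. Can both be improved when we cannot afford one full gradient?

2. *Confidence.* Suppose that the failure probability must be $e^{-\ell}$. In [11, 16, 8], and for the accelerated scheme of [14], the number of calls is then multiplied by a factor of order $\ell$. The same happens if we take the best of several runs of (1.4). Single-run bounds for accelerated schemes based on Markov's inequality, as in [13], lose more. What is the true cost of confidence?

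3. *Certainty.* For two blocks, Kovalev, Gasnikov and Malinovsky [5] obtain the complexity of the randomized accelerated method deterministically. What can be guaranteed surely for many blocks with different constants?

We answer these questions by one formula. For $k\ge1$ and $\ell\ge1$ denote $\bar n=\min\{n,k\}$, $\theta=\min\{1,\ell/k\}$, and

$$\Lambda=\sum_{i\le\bar n}\sqrt{(1+\theta i)L_i},\qquad \mathcal E(k,\ell)=\frac{\Lambda^2}{k^2}+\theta\sum_{i>k}L_i.\tag{1.5}$$

Our main result, Theorem 2, gives a method whose error after $k$ calls is $O(\bar n^{o(1)}\mathcal E(k,\ell)R^2)$ with probability at least $1-e^{-\ell}$. The same method serves all $\ell$. It needs only $k$ and the constants $L_i$, and it uses no function values. Theorem 3 shows that $\mathcal E(k,\ell)R^2$ cannot be improved in order by zero-respecting methods if the blocks have dimension at least $6k$.

Unlike [11, Theorem 1], we need Euclidean norms on the blocks. We count only oracle calls, and our absolute constants are large.

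The outer scheme is an inexact accelerated proximal method in the style of Monteiro and Svaiter [9]. Such schemes were combined with coordinate descent in [14]. From [5] we take the idea of a proximal step in the stiff variables followed by a gradient step in the others. The main new tool is Lemma 4. It shows that a proximal step on a small random set of blocks controls the *whole* gradient, except with exponentially small probability. This lets us nest problems of decreasing size and verify every intermediate result.

**Contents.** Section 2 describes the outer scheme. Section 3 proves the sampling lemma. In Section 4 we build a multilevel method for budgets of order $n\ln(2n)$ and larger. Section 5 removes this restriction and discusses the main theorem. Section 6 contains the lower bounds.

**Notation.** For a set $T$ of blocks, $g_T$ is the vector $g$ with all other blocks replaced by zero. Put $H_m=\lceil\log_2m\rceil+1$ and $H=H_n$. Then $H\ge1+\ln n$ and $2^H\ge2n$. We write

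$$\omega(m)=\exp\Big(C\sqrt{\ln(3m)\ln\ln(3m)}\Big)=m^{o(1)},$$

where $C$ denotes an absolute constant, which may change from one formula to another. Since $\sqrt{1+\theta j}\ge\frac ji\sqrt{1+\theta i}$ for $j\le i$, we have

$$(1+\theta i)\,i^2L_i\le4\Lambda^2,\qquad i\le\bar n.\tag{1.6}$$

The following facts are essentially Lemma 2 of [11].

**Lemma 1** *Let a convex function $\varphi$ satisfy (1.2) with constants $K_i$, in any order. Then*

$$\|\varphi_i'(x)-\varphi_i'(y)\|^2\le K_i\langle\nabla\varphi(x)-\nabla\varphi(y),x-y\rangle.\tag{1.7}$$

*As a function of the blocks in a set $T$, $\varphi$ has Lipschitz gradient with constant $\sum_{i\in T}K_i$.*

**Proof:** The function $\psi(x)=\varphi(x)-\varphi(y)-\langle\nabla\varphi(y),x-y\rangle$ is nonnegative. A gradient step in block $i$ shows that $\psi(x)\ge\|\psi_i'(x)\|^2/(2K_i)$. Adding the same inequality with $x$ and $y$ exchanged gives (1.7). For the second claim, take $x-y$ supported on $T$, sum (1.7) over $i\in T$, and apply the Cauchy–Schwarz inequality. □

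## 2 Acceleration by verified steps

Let $F$ be convex. We call a pair $(x^+,g)$ a *step for $F$ at $y$* if

$$F(u)\ge F(x^+)+\langle g,u-y\rangle+\tfrac12\|g\|^2\quad\text{for all }u.\tag{2.1}$$

By convexity, it is sufficient that for some $z$

$$g=\nabla F(z),\qquad F(z)-F(x^+)+\langle g,y-z\rangle\ge\tfrac12\|g\|^2.\tag{2.2}$$

> **Method** $ACC(F,x_0)$
>
> Set $v_0=x_0$. For $s\ge0$ iterate:
>
> 1) Set $y_s=\frac s{s+2}x_s+\frac2{s+2}v_s$.
> 2) Find a step $(x_{s+1},g_s)$ for $F$ at $y_s$.
> 3) Set $v_{s+1}=v_s-\frac{s+1}2g_s$.

Its analysis is standard.

**Lemma 2** *For all $u$ and $m\ge1$ we have $F(x_m)\le F(u)+2\|u-x_0\|^2/m^2$.*

**Proof:** Let $a_s=\frac{s+1}2$ and $A_s=\frac{s(s+1)}4$, so that $A_{s+1}=A_s+a_s\ge a_s^2$. Add (2.1) at the points $x_s$ and $u$ with weights $A_s$ and $a_s$:

$$\begin{aligned}A_sF(x_s)+a_sF(u)&\ge A_{s+1}F(x_{s+1})+a_s\langle g_s,u-v_s\rangle+\tfrac12a_s^2\|g_s\|^2\\&=A_{s+1}F(x_{s+1})+\tfrac12\|v_{s+1}-u\|^2-\tfrac12\|v_s-u\|^2.\end{aligned}$$

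Now sum over $s<m$. □

We will accept a step only after checking (2.2). Thus, chance affects the cost of an iteration, but Lemma 2 always holds. Our first way of finding steps combines (1.4) with the recursive regularization of Allen-Zhu [1].

**Lemma 3** *Let $F=f/\lambda_0$ with $\lambda_0=(S_{1/2}/(nH))^2$. For any $y$, using at most $2^{10}nH$ calls, we can compute $z$ and $g=\nabla F(z)$ such that $\langle g,y-z\rangle\ge\frac12\|g\|^2$ with probability at least $\frac34$. In this case $(z,g)$ is a step.*

**Proof:** The block constants of $F$ satisfy $\sum\sqrt{K_i}=nH$. Let $J=\lceil\log_2(nH)\rceil\le2H-2$ and $z_0=y$. For $j=0,\dots,J$ define

$$F_j(x)=F(x)+\tfrac12\sum_{s=0}^j4^s\|x-z_s\|^2,\qquad w_j=\arg\min F_j.$$

Obtain $z_{j+1}$ by $\lceil200(2^{-j}nH+n)\rceil$ iterations of the method of [12], applied to $F_j$ from $z_j$. Put $z=z_{J+1}$. Together with the computation of $g$, this takes at most $400nH+201n(J+1)+n\le2^{10}nH$ calls.

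The function $F_j$ is strongly convex with parameter $\sigma_j=\sum_{s\le j}4^s\ge4^j$, and its block constants are $K_i+\sigma_j$. Hence, conditionally on the past, (1.4) gives

$$E\|z_{j+1}-w_j\|\le\eta\|z_j-w_j\|,\qquad\eta=\tfrac1{100}.$$

For $j\ge1$, the point $w_j$ is a proximal point of $z_j$ for $F_{j-1}$. Therefore

$$\|w_j-w_{j-1}\|^2+\|z_j-w_j\|^2\le\|z_j-w_{j-1}\|^2.$$

Let $d=\|y-w_0\|$. By induction, $E\|z_j-w_{j-1}\|\le\eta^jd$. Consequently $E\|w_J-z_j\|\le2\eta^jd$ for $1\le j\le J$.

We have $\nabla F_0(w_J)=-\sum_{j=1}^J4^j(w_J-z_j)$, and $\nabla F_0$ has Lipschitz constant $(nH)^2+1\le2\cdot4^J$. Thus,

$$E\|\nabla F_0(z)\|\le2d\sum_{j\ge1}(4\eta)^j+2\eta d\le\frac d8.$$

So $\|\nabla F_0(z)\|\le d/2$ with probability at least $\frac34$. In this case $\|z-w_0\|\le d/2$, and $\|g+z-y\|\le d/2\le\|z-y\|$. Squaring gives the claim. □

## 3 Proximal step on a random set of blocks

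Let $I=A\cup B$ be a partition of a set of at most $n$ blocks. Consider a function

$$F(x)=\varphi(x)+\tfrac12\sum_{i\in I}\nu_i\|x^{(i)}\|^2,\qquad\nu_i\ge0,\tag{3.1}$$

where $\varphi$ is convex with block constants $K_i$. Fix a point $y$, a number $h>0$ and an integer $t\ge1$ such that

$$h\nu_i\le\tfrac12,\qquad htK_i\le\tfrac12,\qquad i\in B.\tag{3.2}$$

The constants in $A$ are unrestricted. For $P\subseteq B$, let $z(P)$ minimize

$$F(x)+\tfrac12\|(x-y)_A\|^2+\tfrac1{2h}\|(x-y)_P\|^2$$

over the points which agree with $y$ on $B\setminus P$. For $g=g(P)=\nabla F(z(P))$, the optimality condition is

$$z(P)=y-g_A-hg_P.\tag{3.3}$$

Define the seminorm $\|g\|_{[t]}=\max\{\|g_T\|:T\subseteq B,\ |T|\le t\}$.

The next proof uses a double count in the spirit of Clarkson and Shor [4]. A stability estimate takes the place of their bound on the size of a basis.

**Lemma 4** *Let $P$ be a uniformly random subset of $B$ of size $b\ge0$, and let $Q\ge\max\{1,\frac{|B|}{b+1}\}$. With probability at least $1-ne^{-t}$, the vector $g=g(P)$ satisfies*

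$$\|g_B\|^2\le101\,QH\big(\|g_P\|^2+\|g\|_{[t]}^2\big).\tag{3.4}$$

*If $t\ge|B|$, then (3.4) holds for every $P$.*

**Proof:** The last claim and the case $P=B$ are obvious. Denote $X=\|g_P\|^2+\|g\|_{[t]}^2$.

1\. *Adding $t$ blocks.* Let $T\subseteq B\setminus P$ with $|T|=t$. Put $P'=P\cup T$, $z=z(P)$, $z'=z(P')$, $g'=g(P')$ and $d=g'-g$. By (3.3),

$$z'-z=-d_A-hd_P-hg_T'.$$

Therefore the nonnegative number $\Delta=\langle d,z'-z\rangle$ satisfies

$$\Delta+h\|d_P\|^2\le h\langle g_T-g_T',g_T'\rangle\le\tfrac h4\|g_T\|^2.$$

This implies $\|g_T'\|\le\|g_T\|$ and $\|d_P\|\le\frac12\|g_T\|$. Hence

$$\|g'_{P'}\|^2\le2X.\tag{3.5}$$

For $i\in T$ let $e_i=\varphi_i'(z')-\varphi_i'(z)$. By (3.1), (1.7) and (3.2),

$$(1+h\nu_i)\,g'^{(i)}=g^{(i)}+e_i,\qquad\|e_i\|^2\le K_i\Delta\le\frac{\|g_T\|^2}{8t}.\tag{3.6}$$

2\. *Bad sets.* Let $\gamma_1\ge\gamma_2\ge\dots$ be the norms $\|g^{(i)}\|$, $i\in B\setminus P$. Let $v=v(P)$ be the smallest maximizer of $j\gamma_j^2$. Then $\sum_j\gamma_j^2\le Hv\gamma_v^2$. Call $P$ *bad* if $v\gamma_v^2>100QX$. Every set which is not bad satisfies (3.4).

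Let $P$ be bad. Since $X\ge\min\{v,t\}\gamma_v^2$, we have $v>100t$. There are at least $w=\lceil v/2\rceil$ ranks $j$ in $[v/2,v]$, and for them $\gamma_v^2\le\gamma_j^2\le2\gamma_v^2$. Let $T$ consist of any $t$ of the corresponding blocks. Then (3.6) gives $\|e_i\|\le\gamma_v/2$ and $\|g'^{(i)}\|\ge\gamma_v/3$ for $i\in T$. In view of (3.5), every $i\in T$ satisfies

$$\|g'^{(i)}\|^2>\frac{50Q}{9v}\,\|g'_{P'}\|^2.\tag{3.7}$$

3\. *Counting.* Fix $v$. Condition (3.7) depends only on $P'$ and $i$, and at most $a=\lfloor9v/(50Q)\rfloor$ indices $i\in P'$ satisfy it. Each bad set with $v(P)=v$ gives at least $\binom wt$ pairs $(P,T)$, and the map $(P,T)\mapsto(P',T)$ is injective. Consequently,

$$\mathbf{Prob}\,(P\text{ is bad},\ v(P)=v)\le\frac{\binom{|B|}{b+t}\binom at}{\binom{|B|}b\binom wt}\le\Big(\frac{Qa}w\Big)^t\le0.36^t\le e^{-t}.$$

There are at most $n$ values of $v$. □

## 4 Multilevel coordinate method

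Fix a parameter $\vartheta\in(0,1]$, and put

$$r=2^{18}H^2\big\lceil e^{\sqrt{H\ln(2H)}}\big\rceil,\qquad q=128rH,\qquad h=512qH.$$

Note that $h\le r^2/4$. For $j\ge0$ define

$$N_j=nq^{-j},\qquad t_j=\lceil8\vartheta N_j\rceil+H,$$

$$\lambda=\max\{2ht_jr^{-2j}L_i:\ j\ge0,\ N_{j+1}<i\le N_j\}.\tag{4.1}$$

Let $N_j\ge1$. We say that a function (3.1) has *level $j$* if one of its partial gradients costs one call, its set of blocks satisfies $\{i\le N_j\}\subseteq I\subseteq\{1,\dots,n\}$ and $|I|\le2N_j$, and

$$\nu_i\le\frac2{r^2},\qquad K_i\le\frac{L_i}{\lambda r^{2j}}\ \ (i\le N_j),\qquad K_i\le\frac1{2ht_j}\ \ (i>N_j).\tag{4.2}$$

In particular, $f/\lambda$ has level 0. For a function of level $j$ we take $A=\{i\le N_{j+1}\}$ and $B=I\setminus A$. Then $|B|\ge|A|$, and by (4.1) condition (3.2) holds with $t=t_j$.

> **Method** $STEP_j(F,y)$
>
> **Repeat** the following trial:
>
> 1) Choose a uniformly random set $P\subseteq B$ of size $|A|$.
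>
> 2) If $A=\emptyset$, set $z=y$. Otherwise define
> $$\Gamma u=\frac1r\sum_{i\in A}U_iu^{(i)}+\frac{\sqrt h}r\sum_{i\in P}U_iu^{(i)},\qquad G(u)=F(y+\Gamma u)+\frac{\|u\|^2}{2r^2}.$$
> Start from $u=0$ and make $8H$ rounds. In each round, replace $u$ by the result of $4r$ iterations of $ACC(G,u)$, with steps found by $STEP_{j+1}$. Set $z=y+\Gamma u$.
>
> 3) Compute $g=\nabla F(z)$ and a set $T$ attaining $\|g\|_{[t_j]}$.
>
> **until**
> $$\langle g,y-z\rangle+\tfrac h2\|g_T\|^2\ge\tfrac12\|g\|^2.\tag{4.3}$$
>
> **Return** $(z-hg_T,\ g)$.

**Lemma 5** *Let $F$ have level $j$. Then $STEP_j(F,y)$ returns a step for $F$ at $y$, and its number of calls $\mathcal N$ satisfies*

$$Ee^{2\vartheta\mathcal N}\le e^{16\vartheta N_j}.\tag{4.4}$$

*If $\vartheta=1$, then $\mathcal N\le8N_j$ for any choice of the sets $P$.*

**Proof:** We use downward induction on $j$. At the last level $A=\emptyset$, and there is no recursion.

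1\. *The function $G$ has level $j+1$.* It has $2|A|\le2N_{j+1}$ blocks. After moving its affine terms into $\varphi$, its quadratic coefficients are at most $(h\nu_i+1)/r^2\le2/r^2$. Its block constants are $K_i/r^2$ on $A$. On $P$ they are

$$hK_i/r^2\le\frac1{2ht_j}\le\frac1{2ht_{j+1}}.$$

2\. *The output is a step.* By Lemma 1 and (3.2), the gradient of $F$ in the blocks $T$ has Lipschitz constant $1/h$. Hence $F(z)-F(z-hg_T)\ge\frac h2\|g_T\|^2$, and (4.3) implies (2.2).

3\. *A trial is accepted whenever $P$ satisfies (3.4) with $Q=2q$.* This $Q$ is admissible in Lemma 4, since $|B|/(|A|+1)\le2N_j/N_{j+1}$. Let $\hat z=z(P)$ and $\hat g=g(P)$. Since $h/2\ge202qH$, relations (3.3) and (3.4) give

$$\langle\hat g,y-\hat z\rangle+\tfrac h2\|\hat g\|_{[t_j]}^2=\|\hat g_A\|^2+h\|\hat g_P\|^2+\tfrac h2\|\hat g\|_{[t_j]}^2\ge\|\hat g\|^2.\tag{4.5}$$

If $A=\emptyset$, then $z=\hat z$ and (4.3) follows.

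Otherwise $q\le n$, and so $h\le n^2$. The minimizer $\hat u$ of $G$ satisfies $\hat z=y+\Gamma\hat u$ and, by (3.3), $\|\hat u\|\le r\sqrt h\|\hat g\|$. Since $G$ is strongly convex with parameter $r^{-2}$, Lemma 2 shows that each round halves $\|u-\hat u\|$. Thus,

$$\|z-\hat z\|\le h2^{-8H}\|\hat g\|.$$

Taking $i=1$ in (4.1), we get $\lambda\ge L_1/n^2$. Therefore $\nabla F$ has Lipschitz constant at most $2n^3$. Put $\delta=2n^3h2^{-8H}$. Then $\delta h\le\frac1{128}$, and both $\|z-\hat z\|$ and $\|g-\hat g\|$ are at most $\delta\|\hat g\|$.

Also $\|y-\hat z\|\le h\|\hat g\|$. Comparing with (4.5), we see that the left side of (4.3) is at least

$$\big(1-\delta h-\delta(1+\delta)-\delta h\big)\|\hat g\|^2\ge(1-3\delta h)\|\hat g\|^2.$$

Its right side is at most $\frac12(1+\delta)^2\|\hat g\|^2$. So (4.3) holds.

4\. *The cost.* One trial runs $STEP_{j+1}$ at most $32rH=q/4$ times and makes at most $2N_j$ further calls. By induction, conditionally on $P$, its cost $\mathcal N'$ satisfies $Ee^{2\vartheta\mathcal N'}\le\zeta$, where $\zeta=e^{8\vartheta N_j}$. By Lemma 4, inequality (3.4) fails with probability $p\le ne^{-t_j}\le1/(2\zeta)$.

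The trials are independent, and we stop no later than the first one satisfying (3.4). Hence

$$Ee^{2\vartheta\mathcal N}\le\sum_{s\ge0}(p\zeta)^s(1-p)\zeta=\frac{(1-p)\zeta}{1-p\zeta}\le2\zeta-1\le\zeta^2.$$

If $\vartheta=1$, then $t_j\ge|B|$ and the first trial is always accepted. Its cost is at most $\frac q4\cdot8N_{j+1}+2N_j\le8N_j$. □

To serve all confidence levels at once, we try several values of $\vartheta$. Let $k\ge32nH$.

> **Method** $MCM(f,x_0,k)$
>
> 1) For each $\vartheta=1,\frac12,\dots,2^{1-H}$, run $ACC(f/\lambda,x_0)$ with $\lambda$ from (4.1) and steps from $STEP_0$. Interrupt each run after $k'=\lfloor k/(2H)\rfloor$ calls.
>
> 2) Run $ACC(f/\lambda,x_0)$ with $\lambda=\lambda_0$, finding each step by repeating the trial of Lemma 3 until it succeeds. Interrupt this run after $\lfloor k/2\rfloor$ calls.
>
> 3) Assign the value $c=2\lambda/m^2$ to each run which completed $m\ge1$ iterations. Return the smallest $c$ and the last iterate $\bar x$ of that run.

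**Theorem 1** *Let $f$ be convex and satisfy (1.2), and let $k\ge32nH$. Method $MCM$ makes at most $k$ calls, and always*

$$f(\bar x)\le f(u)+c\|u-x_0\|^2\quad\text{for all }u.\tag{4.6}$$

*For every $\ell\ge1$, with probability at least $1-e^{-\ell}$, and surely if $\ell\ge k$,*

$$c\le\frac{\omega(n)}{k^2}\max_i\,(1+\theta i)\,i^2L_i.\tag{4.7}$$

*If $k\ge2^{15}\ell nH$, then $c\le2^{27}S_{1/2}^2/k^2$ with probability at least $1-e^{-\ell}$.*

**Proof:** Since $k'\ge16n$, the run with $\vartheta=1$ completes an iteration, so the output is defined. Inequality (4.6) is Lemma 2.

Consider the run with parameter $\vartheta$, and let $m=\lfloor k'/(16n)\rfloor\ge k'/(32n)$. By (4.4) and Markov's inequality, its first $m$ iterations need more than $k'$ calls with probability at most

$$e^{16\vartheta nm-2\vartheta k'}\le e^{-\vartheta k'}.$$

For $\vartheta=1$ this never happens. Outside this event, $c\le2^{11}\lambda n^2/k'^2$.

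Let $N_{j+1}<i\le N_j$. Then $N_j<qi$ and $j\le\log_qn$. Hence

$$t_j\le8q(1+\vartheta i),\qquad n^2r^{-2j}=N_j^2(128H)^{2j}\le q^2i^2(128H)^{2\log_qn}.$$

Since $\sqrt{H\ln(2H)}\le\ln q\le C\sqrt{H\ln(2H)}$, we obtain

$$\lambda n^2\le2^{13}Hq^4(128H)^{2\log_qn}\max_i(1+\vartheta i)i^2L_i\le\omega(n)\max_i(1+\vartheta i)i^2L_i.$$

Take the smallest $\vartheta$ in the list with $\vartheta\ge\min\{1,\ell/k'\}$. Its run fails with probability at most $e^{-\ell}$, and never if $\ell\ge k$. Since $k'\ge k/(4H)$, we have $\vartheta\le\max\{1/n,8H\theta\}$. Thus $1+\vartheta i\le8H(1+\theta i)$, which proves (4.7).

Finally, let $k\ge2^{15}\ell nH$. The last run completes at least $m'=\lfloor k/(2^{11}nH)\rfloor$ trials, and $m'\ge k/(2^{12}nH)\ge8\ell$. Each trial succeeds with conditional probability at least $\frac34$. By the Azuma–Hoeffding inequality, at least $m'/2$ of them succeed with probability at least $1-e^{-m'/8}$. In this case $c\le8\lambda_0/m'^2\le2^{27}S_{1/2}^2/k^2$. □

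## 5 Minimization with an arbitrary budget

When $k<n$, we cannot check (4.3) even once for $f$. Instead, we replace $f$ by a function of fewer blocks.

Let $1\le N<n$ and $M=\sum_{i>N}L_i$. Draw independent indices $i_1,\dots,i_N$ from $\{N+1,\dots,n\}$ with probabilities $\pi_i=L_i/M$. Define a function of $2N$ blocks:

$$\tilde f(u)=f\Big(x_0+\sum_{i\le N}U_iu^{(i)}+\sum_{s=1}^N\frac{U_{i_s}u^{(N+s)}}{\sqrt{N\pi_{i_s}}}\Big).\tag{5.1}$$

One partial gradient of $\tilde f$ costs one call. This function satisfies (1.2) with $\tilde L_i=\max\{L_i,M/N\}$ for $i\le N$, and $\tilde L_i=M/N$ for $i>N$.

The next lemma is a high-confidence form of Maurey's sampling argument [15].

**Lemma 6** *Let $t\ge1$ be an integer. With probability at least $1-e^{-t/8}$, and surely if $t>N$, there is a point $\bar u$ such that*

$$\|\bar u\|^2\le33R^2,\qquad\tilde f(\bar u)-f^*\le32\min\{1,t/N\}MR^2.$$

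**Proof:** In all points $u$ below, the first $N$ blocks are those of $x_*-x_0$. Let $d=(x_*-x_0)_{\{i>N\}}$. If $t>N$, set the other blocks of $\bar u$ to zero. By Lemma 1,

$$\tilde f(\bar u)=f(x_*-d)\le f^*+\tfrac12MR^2.$$

Let $t\le N$, and put $w=\lfloor N/t\rfloor\ge N/(2t)$. The vectors $X_s=U_{i_s}d^{(i_s)}/\pi_{i_s}$ satisfy $EX_s=d$ and $E[\pi_{i_s}\|X_s\|^2]=\|d\|^2$. For a fixed $x$, convexity and Lemma 1 give

$$Ef\Big(x+\frac{X_s-d}w\Big)\le\frac12Ef\Big(x+\frac{2X_s}w\Big)+\frac12f\Big(x-\frac{2d}w\Big)\le f(x)+\frac{2MR^2}{w^2}.\tag{5.2}$$

Fix $t$ disjoint groups $J\subseteq\{1,\dots,N\}$ of size $w$. For each group, put

$$x_J=x_*+\frac1w\sum_{s\in J}(X_s-d).$$

Applying (5.2) $w$ times, we get $Ef(x_J)-f^*\le2MR^2/w\le4tMR^2/N$.

In (5.1), the point $x_J$ corresponds to the point $u_J$ with $u_J^{(N+s)}=\frac1w\sqrt{N\pi_{i_s}}\,U_{i_s}^TX_s$ for $s\in J$, and $u_J^{(N+s)}=0$ otherwise. We have

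$$E\sum_{s\in J}\|u_J^{(N+s)}\|^2=\frac Nw\|d\|^2\le2tR^2.$$

Call $J$ good if both random quantities are at most eight times these bounds on their means. The groups are independent, and each is good with probability at least $\frac34$. By Hoeffding's inequality, at least $t/2$ groups are good with probability at least $1-e^{-t/8}$.

Let $\bar u$ be the average of $u_J$ over the good groups. The bound on $\tilde f(\bar u)$ follows from convexity. Since the groups are disjoint, $\|\bar u\|^2\le R^2+16tR^2/(t/2)=33R^2$. □

We can now describe the complete method.

> **Method** $CM(f,x_0,k)$
>
> If $k\ge32nH$, return the point found by $MCM(f,x_0,k)$.
>
> Otherwise set $N=\lfloor k/(64H_k)\rfloor$. If $N=0$, return $x_0$. If $N\ge1$, run $MCM(\tilde f,0,k)$ and return the corresponding argument of $f$ in (5.1).

**Theorem 2** *Let $f$ be convex, have a minimizer, and satisfy (1.2) in Euclidean norms. For any $k\ge1$, method $CM$ makes at most $k$ calls. For every $\ell\ge1$, its output $\bar x$ satisfies*

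$$\mathbf{Prob}\Big(f(\bar x)-f^*\le\omega(\bar n)\,\mathcal E(k,\ell)\,R^2\Big)\ge1-e^{-\ell}.\tag{5.3}$$

*For $\ell\ge k$ the error bound holds surely. If $k\ge2^{15}\ell nH$, then $\omega(\bar n)$ can be replaced by the absolute constant $2^{27}$.*

**Proof:** For $k\ge32nH$, all claims follow from Theorem 1, inequality (1.6), and $S_{1/2}\le\Lambda$.

Let $k<32nH$. If $N=0$, then $k$ is bounded by an absolute constant, and

$$f(x_0)-f^*\le\tfrac12S_1R^2\le\tfrac12k^2\mathcal E(k,\ell)R^2.$$

Let $N\ge1$. Then $N<n$, since otherwise $k\ge64nH_k\ge64nH$. Also $k\ge32(2N)H_{2N}$, so Theorem 1 applies to $\tilde f$. Moreover, $k/N\le128H_k$ and $H_k\le C\ln(3\bar n)$.

Use Lemma 6 with $t=\lceil8(\ell+1)\rceil\le17\ell$. Conditionally on the sample, use Theorem 1 with $\ell+1$ in place of $\ell$. The total failure probability is at most $2e^{-\ell-1}\le e^{-\ell}$, and there are no failures if $\ell\ge k$. Taking $u=\bar u$ in (4.6), we get

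$$f(\bar x)-f^*\le CH_k\theta MR^2+\frac{\omega(\bar n)R^2}{k^2}\max_{i\le2N}(1+\theta i)i^2\tilde L_i.$$

Since $\theta k\ge1$ and $8N\le k$, inequality (1.6) gives

$$\max_{i\le2N}(1+\theta i)i^2\tilde L_i\le4\Lambda^2+2\theta k\cdot4NM\le4\Lambda^2+\theta Mk^2.$$

Using (1.6) once more, with $i=N$, we obtain

$$\theta M\le\theta kL_N+\theta\sum_{i>k}L_i\le4(k/N)^3\,\mathcal E(k,\ell).$$

All powers of $H_k$ are absorbed by $\omega(\bar n)$. □

We now compare (5.3) with the earlier bounds.

- *Expected error.* Since $\mathcal E(k,\ell)\le\ell\,\mathcal E(k,1)$, integration of (5.3) gives $Ef(\bar x)-f^*\le2\omega(\bar n)\mathcal E(k,1)R^2$. The Cauchy–Schwarz inequality and the bound $\sum_{i>k}L_i\le S_{1/2}^2/k$ show that
$$\mathcal E(k,1)\le\min\Big\{\frac{2S_1}k,\ \frac{3S_{1/2}^2}{k^2}\Big\}.$$
Thus, up to the factor $\omega(\bar n)$, we recover both (1.3) and (1.4). For $L_i=i^{-3/2}$ and $k\le\sqrt n$, neither of them is better than $R^2/k$ in order, while our bound is $k^{-3/2+o(1)}R^2$.

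- *Confidence without loss in the rate.* For $k\ge2^{15}nH$, the bound (1.4) holds, up to an absolute constant, with probability at least $1-\exp(-k/(2^{15}nH))$.

- *Arbitrary confidence.* Let $D=\sum_i\sqrt{iL_i}$. For $k<n$ we have $\sqrt{L_k}\le\frac32Dk^{-3/2}$ and $\sum_{i>k}\sqrt{L_i}\le Dk^{-1/2}$. Hence $\mathcal E(k,\ell)\le(2S_{1/2}^2+4\theta D^2)/k^2$ for all $k$. With $\rho=R/\sqrt\epsilon$, accuracy $\epsilon$ is therefore reached with probability $1-e^{-\ell}$ in
$$\omega(n)\Big(1+S_{1/2}\rho+\min\big\{(D\rho)^{2/3}\ell^{1/3},\ D\rho\big\}\Big)$$
calls. Repetition of (1.4) gives the estimate $O(S_{1/2}\rho\,\ell)$.

- *Certainty.* The error is always at most $\omega(\bar n)D^2R^2/k^2$. For $k\ge16n$, the single run with $\vartheta=1$ and fixed sets $P$ is a deterministic method with this bound. The fast gradient method guarantees $O(n^2S_1R^2/k^2)$ on our class. For $L_i=i^{-3}$, we replace its factor $n^2$ by $n^{o(1)}$.

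## 6 Lower complexity bounds

Let $x_0=0$. Following [3], we call a method *zero-respecting* if a scalar coordinate of a test point, or of the output, can be nonzero only after it has been nonzero in some answer of the oracle. The choice of blocks and points may be adaptive and random. The random coordinate methods of [11, 7, 2, 12] for problem (1.1), as well as $CM$, are of this type.

We use direct sums of the quadratic chains of [10], as in [6]. The additional device is to hide each link of a chain in a random set of blocks.

**Theorem 3** *Let $k\ge1$, $\ell\ge1$, $R>0$ and $L_1\ge\dots\ge L_n>0$, and let all $n_i\ge6k$. For every zero-respecting method making at most $k$ calls, there is a convex quadratic function satisfying (1.2), with a minimizer of norm at most $R$, such that*

$$\mathbf{Prob}\Big(f(\bar x)-f^*\ge2^{-30}\mathcal E(k,\ell)R^2\Big)>e^{-\ell}.$$

**Proof:** We give a random function for each term of (1.5), and we estimate the probability for a fixed seed of the method. Averaging then yields one fixed function.

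1\. *The chains.* A chain $c$ has a set of blocks $I_c$, a delay $d_c$, a width $s_c$ and a curvature $M_c$. We use chains of two kinds.

- For every $i\le\bar n$, a *simple* chain with $I_c=\{i\}$, $d_c=s_c=1$ and $M_c=L_i$.
- For every power of two $p$ with $24/\theta\le p\le\bar n/2$, a *hidden* chain with $I_c=\{p+1,\dots,2p\}$, $d_c=p/2$, $s_c=\lfloor\theta p/24\rfloor$ and $M_c=s_cL_{2p}$.

Let $W=\sum_cd_c\sqrt{M_c}$. If $i<96/\theta$, then $\sqrt{\theta iL_i}\le10\sqrt{L_i}$. Every other $i\le\bar n$ lies in $[2p,4p)$ for some hidden chain. Since $s_c\ge\theta p/48$, the sum of $\sqrt{\theta iL_i}$ over this interval is at most $2p\sqrt{192M_c}\le56d_c\sqrt{M_c}$. Hence $\Lambda\le56W$.

Put

$$\tau=\frac{6k}W,\qquad m_c=\lfloor\tau\sqrt{M_c}\rfloor,\qquad\Sigma=\sum_cd_cm_c,\qquad a_c=R\sqrt{d_c/\Sigma}.$$

Since $\sum_cd_c\le2k$, we have $4k\le\Sigma\le6k$. So in every block we can label distinct coordinates by the pairs $(c,j)$, $1\le j\le m_c$. Choose independent uniformly random sets $P_{c,j}\subseteq I_c$ of size $s_c$, and define

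$$\xi_{c,0}=a_c,\qquad\xi_{c,j}=\frac1{\sqrt{s_c}}\sum_{i\in P_{c,j}}x^{(i)}_{c,j},\qquad f(x)=\sum_c\frac{M_c}8\sum_{j=1}^{m_c}(\xi_{c,j}-\xi_{c,j-1})^2.$$

Along a direction $e$ in block $i$, the second derivative of $f$ is at most

$$\sum_{c:\,i\in I_c}\frac{M_c}{s_c}\sum_je_{c,j}^2\le L_i\|e\|^2.$$

Thus (1.2) holds. The value $f^*=0$ is attained at a point with squared norm $\sum_cm_ca_c^2=R^2$.

2\. *The delay.* Divide the calls with index in $I_c$ into consecutive *phases* of $d_c$ calls. Let $\mathcal A$ be the event that, for every hidden chain and every $j\le m_c$, no call of phase $j$ has its index in $P_{c,j}$. On $\mathcal A$, every chain has the following property:

$(*)$ Until phase $j$ is completed, all answers vanish in the coordinates $(c,j')$ with $j'\ge j$.

This follows by induction over the calls. Calls outside $I_c$ return zero in all coordinates of chain $c$. During phase $j$, the test points have $\xi_{c,j'}=0$ for $j'\ge j$. So the gradient vanishes in $(c,j')$ for $j'>j$, and it vanishes in $(c,j)$ outside the blocks $P_{c,j}$. In a hidden chain these blocks are not called during the phase. In a simple chain, one call completes the phase.

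To estimate the probability of $\mathcal A$, we draw each set $P_{c,j}$ of a hidden chain only when phase $j$ is completed or the run ends. Until then, we answer with zero in the coordinates $(c,j)$. We stop if a newly drawn set contains an index called in its phase.

Before such a stop, the answers depend only on the sets already drawn, and they agree with some function of our family. If no stop occurs, they are the true answers and $\mathcal A$ holds. Each new set has to avoid at most $p/2$ of its $p$ possible indices. Its conditional probability of doing so is at least

$$\binom{p/2}{s_c}\Big/\binom p{s_c}\ge(2e)^{-s_c}.$$

Over the hidden chains, $\sum s_cm_c\le\theta\Sigma/12\le\ell/2$. Therefore $\mathbf{Prob}\,(\mathcal A)\ge(2e)^{-\ell/2}>e^{-\ell}$.

3\. *The error.* Call a chain unfinished if $I_c$ receives fewer than $d_cm_c$ calls. Each block belongs to at most two chains. Hence the sum of $d_cm_c$ over the unfinished chains is at least $\Sigma-2k\ge\Sigma/2$.

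On $\mathcal A$, property $(*)$ gives $\xi_{c,m_c}(\bar x)=0$ for every unfinished chain. By the Cauchy–Schwarz inequality, this chain contributes to $f(\bar x)$ at least $M_ca_c^2/(8m_c)\ge m_ca_c^2/(8\tau^2)$. Thus, on $\mathcal A$,

$$f(\bar x)-f^*\ge\frac{R^2}{16\tau^2}=\frac{W^2R^2}{576k^2}\ge2^{-21}\frac{\Lambda^2R^2}{k^2}.\tag{6.1}$$

4\. *The second term.* If $k\ge n$, we are done. Otherwise let $M=\sum_{i>k}L_i$. If $M\le64kL_k$, then (1.6) gives $\theta M\le256\Lambda^2/k^2$, and (6.1) is again sufficient.

Assume that $M>64kL_k$. Include each block in a set $P$ independently with probability $\theta/4$. Let $\hat L_i=\min\{L_i,L_k\}$ and $Z=\sum_{i\in P}\hat L_i$. Using the first coordinate of each block, define

$$f(x)=\frac12\Big(\sum_{i\in P}\sqrt{\hat L_i}\,x_1^{(i)}-R\sqrt Z\Big)^2.$$

This function satisfies (1.2), and it attains $f^*=0$ at a point of norm at most $R$.

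Consider the blocks, at most $k$ in number, which the method calls when all answers are zero. The set $P$ avoids them with probability at least $(1-\theta/4)^k\ge e^{-\ell/3}$. In this case $\bar x=0$ and $f(\bar x)=R^2Z/2$.

Conditionally on this event, $Z$ has mean $\bar Z\ge\theta M/4\ge16L_k$ and variance at most $L_k\bar Z$. By Chebyshev's inequality, $Z\ge\bar Z/2$ with probability at least $\frac34$. So the error is at least $\theta MR^2/16$ with probability at least $\frac34e^{-\ell/3}>e^{-\ell}$. It remains to choose the construction which corresponds to the larger term of (1.5). □

**Corollary 1** *If all $n_i\ge7k+1$, then every deterministic method making at most $k$ calls, zero-respecting or not, has worst-case error at least $2^{-30}\mathcal E(k,k)R^2$.*

**Proof:** We apply the rotation argument of [3] in each block. Run the method on $f(V_1^Tx^{(1)},\dots,V_n^Tx^{(n)})$, where each $V_i$ has $6k$ orthonormal columns.

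Fix a column of $V_i$ when the corresponding coordinate first becomes nonzero in an answer. Choose it orthogonal to the earlier columns and to the $i$th blocks of all test points so far. At the end, choose the remaining columns in the same way, and also orthogonal to the output. The dimension $7k+1$ is sufficient for this.

The induced method for $f$ is deterministic and zero-respecting. The rotation preserves the constants $L_i$, the distance $R$ and the error. Now apply Theorem 3 with $\ell=k$. □

For zero-respecting methods on blocks of dimension at least $6k$, Theorems 2 and 3 determine the best possible error at confidence $1-e^{-\ell}$ up to the factor $\omega(\bar n)$. When $k\ge2^{15}\ell nH$, they determine it up to an absolute constant. We do not know whether a growing factor is necessary in general, or whether Theorem 3 extends to all randomized methods. We make no optimality claim for scalar blocks.
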